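\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\def\CC{{\mathbb C}}
\def\DD{{\mathbb D}}
\def\TT{{\mathbb T}}
\def\GH{{\mathcal H}}
\def\GR{{\mathcal R}}
\def\phi{\varphi}
\def\rank{\mathop{\rm rank}}
\def\ran{\mathop{\rm ran}}
\def\tr{\mathop{\rm tr}}
\def\diag{\mathop{\rm diag}}
\def\re{\mathop{\rm Re}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\beq{\begin{equation}}
\def\eeq{\end{equation}}

\begin{document}

\title{Weighted Hankel operators and the optimal error\\ in $L^2$ model reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear time-invariant systems with a square-integrable, matrix-valued impulse response. The squared $L^2$ (or $H^2$) error of any model of degree $n$ is known to be at least $\sum_{j>n}\sigma_j^2$, where the $\sigma_j$ are the singular values of a weighted Hankel operator introduced by Glover. We prove that the optimal squared error exceeds this bound by at most $\kappa n\sigma_{n+1}^2$. Here $\kappa$ is an absolute constant, independent in particular of the numbers of inputs and outputs, and the remainder is of the best possible order.
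\end{abstract}

\section{Introduction}

The subject of this paper is the accuracy with which a convolution system
\[
y(t)=\int_0^t h(t-\tau)u(\tau)\,d\tau,
\]
with $m$ inputs and $p$ outputs, can be approximated by systems of a given McMillan degree. We assume only that
\[
\|h\|_2^2=\int_0^\infty \tr h(t)^*h(t)\,dt<\infty .
\]
Thus $h$ may come from a finite-dimensional system, a delay system, or a diffusive system in the sense of \cite{M,AP}. The \emph{optimal error in degree $n$}, denoted $E_n=E_n(h)$, is the $L^2$ distance from $h$ to the functions $Ce^{At}B$, where $A$ is a stable complex matrix of size at most $n$. Finding it is the non-convex problem of $H^2$ model reduction.

For the $H^\infty$ norm, the achievable error is bounded on both sides by the neglected singular values of the Hankel operator \cite{AAK,G84,GCP}. For the $L^2$ norm, the corresponding object is the Glover operator \cite{GLP}, which acts from $L^2(0,\infty;\CC^m)$ to $L^2(0,\infty;\CC^p)$ by
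\[
(\Theta u)(t)=\frac1{\sqrt\pi}\int_0^\infty t^{-1/4}h(t+\tau)\tau^{-1/4}u(\tau)\,d\tau .
\]
Its Hilbert--Schmidt norm is $\|h\|_2$ and its rank is the degree of the system. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values and put
\[
T_n=\Big(\sum_{j>n}\sigma_j^2\Big)^{1/2}.
\]
Since $T_n$ is the Hilbert--Schmidt distance from $\Theta$ to the operators of rank at most $n$, one has $E_n\ge T_n$. This bound is the motivation given by Abusaksaka and Partington \cite{AP} for their study of the boundedness and nuclearity of $\Theta$ and related operators.

The bound takes no account of the fact that the approximating operator must itself be a weighted Hankel operator. As recalled in \cite{BBCCZ}, it was for this reason thought unlikely to be achievable. Our main result determines how much the constraint can cost.

\begin{thm}\label{thm:main}
There is an absolute constant $\kappa$ such that, for all $m,p\ge1$, all $h\in L^2(0,\infty;\CC^{p\times m})$ and all $n\ge0$,
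\beq\label{eq:main}
\sum_{j>n}\sigma_j^2\ \le\ E_n^2\ \le\ \sum_{j>n}\sigma_j^2+\kappa\, n\,\sigma_{n+1}^2 .
\eeq
One may take $\kappa=10^5$. If $h$ is real and only real models are admitted, the same holds with $2\kappa$ in place of $\kappa$.
\end{thm}

The degree of the model is not increased in the upper bound, and the tail appears there with coefficient exactly one. We have not tried to optimize $\kappa$, but the form of the remainder cannot be improved. For each $n\ge1$ any admissible constant is at least $4$, and a remainder of order $n\sigma_{n+1}^2$ occurs near every prescribed finite list of neglected singular values (Proposition~\ref{prop:sharp}). Among the consequences (Corollary~\ref{cor:main}) are the estimate $E_n\le\sqrt{\kappa n+1}\,T_n$, whose dependence on $n$ is sharp, and the asymptotic formula $E_n\sim T_n$ when $T_{2n}/T_n\to1$.

For $h(t)=Ce^{At}B$, the non-zero $\sigma_j^2$ are the non-zero eigenvalues of the product of the weighted Gramians
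\[
\int_0^\infty e^{At}BB^*e^{A^*t}\,\frac{dt}{\sqrt{\pi t}}
\qquad\hbox{and}\qquad
\int_0^\infty e^{A^*t}C^*Ce^{At}\,\frac{dt}{\sqrt{\pi t}} .
\]
Both sides of \eqref{eq:main} can therefore be computed before any reduction is attempted. The proof, however, is an existence proof and not an algorithm.

We now describe the closest earlier work. For scalar systems, Pekarskii's theorems \cite{Pek84,Pek85} and the Schatten class criteria of Peller and Semmes (see \cite[Chap.~6]{Peller}) relate power rates of decay of $E_n$ and $\sigma_n$ through Besov spaces. They do not bound $E_n$ by the neglected singular values. Baratchart and Seyfert \cite{BS} identified $E_n$, again for scalar systems, with an approximation number of a Hankel operator from $H^\infty$ to $H^2$. This is not a Hilbert space singular value, but it has led to further lower bounds \cite{BCQ,BBCCZ}. The $H^2$ error estimates for balanced truncation \cite{Ant} depend on the balanced realization as well as on the Hankel singular values. We know of no published upper bound for $E_n$ in terms of $\sigma_{n+1},\sigma_{n+2},\ldots$ alone.

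The Adamjan--Arov--Krein (AAK) theorem fails for $\Theta$, even up to a constant (Remark~\ref{rem:aak}), so we proceed indirectly. We choose a model that minimizes the squared error plus a multiple of the degree. Section~2 shows that a best approximant can be reduced to degree $n$ at a cost governed by $\sigma_{n+1}$; this will force the chosen model to have degree at most $4n$. Its error satisfies a pointwise growth condition, and Section~3 shows that this condition controls the leading singular values of the error. The two results are combined in Section~4.

\section{Reduction of a best approximant}

\subsection{Passage to the disc}

Let $(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1)$ and $a_j=(\frac12)_j/j!$, so that $\sum a_jz^j=(1-z)^{-1/2}$. The sequence $(a_j)$ is decreasing and log-convex, and it satisfies the standard relations
\beq\label{eq:a}
\sum_{i+j=l}a_ia_j=1,\qquad
\sum_{i\le l}a_i=(2l+1)a_l=\Big(\frac1{a_{l+1}}-\frac1{a_l}\Big)^{-1},
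\eeq
together with the Wallis inequalities
\beq\label{eq:wallis}
\frac1{\pi(l+\frac12)}\le a_l^2\le\frac1{3l+1}.
\eeq

We write $|X|$ for the Frobenius norm of a finite matrix, $\|X\|$ for the operator norm, and $S_q$ for the Schatten classes, with $S_2=HS$. For a matrix function $X$ on the unit circle $\TT$ we put $\|X\|_q^q=\int\|X\|_{S_q}^q$ and $\|X\|_\infty=\mathop{\rm ess\,sup}\|X\|$. Integrals with no stated domain are over $\TT$ with normalized measure. The Fourier coefficients of $X$ are $X_j$, the Riesz projection is $P_+$, and $P_-=I-P_+$. Functions in the Hardy space $H^2$ of the disc $\DD$ are identified with their sequences of coefficients. Put
\[
(DX)_j=\sqrt{a_j}\,X_j,\qquad \|X\|_\GH=\|D^{-1}X\|_2,
\]
and
\[
\check X(\zeta)=X(\bar\zeta),\qquad \tilde X(z)=X(\bar z)^* .
\]
The block Hankel matrix $H_\Phi=(\Phi_{i+j})_{i,j\ge0}$ satisfies
\beq\label{eq:form}
\langle H_\Phi x,y\rangle=\int y^*\Phi\,\check x=\langle\Phi,y\tilde x\rangle,
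\eeq
where $\langle\Phi,F\rangle=\int\tr F^*\Phi$. This holds if $\Phi\in L^2$ and $x,y\in H^\infty$, or if $\Phi\in L^\infty$ and $x,y\in H^2$.

Consider the two orthonormal Laguerre bases of $L^2(0,\infty)$,
\[
\ell_j(t)=e^{-t/2}L_j(t),\qquad
\omega_j(t)=(\sqrt\pi a_j)^{-1/2}t^{-1/4}e^{-t/2}L_j^{(-1/2)}(t).
\]
With $z=(s-\frac12)/(s+\frac12)$, the Laplace transforms of $\ell_j$ and $t^{-1/4}\omega_j$ are $z^j(s+\frac12)^{-1}$ and $(\sqrt\pi a_j)^{1/2}z^j(s+\frac12)^{-1/2}$. Hence
\[
(t^{-1/4}\omega_i)*(t^{-1/4}\omega_j)=\sqrt{\pi a_ia_j}\;\ell_{i+j}.
\]
Write $h=\sum g_j\ell_j$ and $g(z)=\sum g_jz^j$. Then $\|g\|_2=\|h\|_2$, and the matrix of the Glover operator in the basis $(\omega_j)$ is
\[
\Theta_g=DH_gD=\big(\sqrt{a_ia_j}\,g_{i+j}\big)_{i,j\ge0}.
\]
By \eqref{eq:a}, $\|\Theta_g\|_{HS}=\|g\|_2$.

For $r\in H^2$ define $\deg r=\rank H_r$. By Kronecker's theorem, $\deg r\le n$ if and only if $r(z)=C(I-zA)^{-1}B$, where $A$ has size at most $n$ and spectral radius less than $1$. The corresponding transfer function is
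\[
C\big(s(I-A)+\tfrac12(I+A)\big)^{-1}B,
\]
which is the general stable, strictly proper transfer function of degree at most $n$. Therefore
\[
E_n=\min\{\|g-r\|_2:\deg r\le n\}.
\]
The minimum is attained, because the constraint is given by the vanishing of minors and so defines a weakly closed set. We write $\sigma_j(g)$ for the singular values of $\Theta_g$.

By a \emph{model space} we mean a finite-dimensional subspace of $H^2(\CC^m)$, for some $m$, that is invariant under the backward shift. Its elements have geometrically decaying coefficients. If $\deg r=N$, then $\ran H_r$ and $\ran H_r^*$ are model spaces of dimension $N$. Conversely, a matrix function whose columns lie in a model space of dimension $N$ has degree at most $N$.

\subsection{A Bernstein inequality}

The first lemma is a matrix inequality of the type proved for scalar functions by Pekarskii \cite{Pek84}. We need its constant to be independent of the size of the matrix.

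\begin{lem}\label{lem:bern}
If $X\in H^2$ is a matrix function with $\deg X\le N$, then
\[
\|X\|_\GH^2\le\frac{\pi}{\sqrt2}\,\sqrt N\,\|X\|_4^2 .
\]
\end{lem}

\begin{proof}
We first show that $\Gamma=D^{1/2}H_XD^{1/2}$ satisfies $\|\Gamma\|_{S_4}\le\|X\|_4$. We interpolate between the estimates $\|H_\Phi\|\le\|\Phi\|_\infty$ and $\|DH_\Phi D\|_{HS}\le\|\Phi\|_2$.

Suppose that $\|X\|_4=1$, and let $W$ be a finitely supported matrix with $\|W\|_{S_{4/3}}=1$. Take polar decompositions $X=UP$ (pointwise) and $W=U_1P_1$, and put
\[
f(z)=\tr\big(U_1P_1^{(4-2z)/3}\,D^z\,H_{UP^{2z}}\,D^z\big)\qquad(0\le\re z\le1),
\]
the powers being taken on the ranges. The two estimates give $|f|\le1$ on the lines $\re z=0$ and $\re z=1$ respectively. By the three lines theorem, $|\tr W\Gamma|=|f(\frac12)|\le1$, as required.

Since $\rank\Gamma\le N$, it follows that $\|\Gamma\|_{HS}^2\le\sqrt N\|X\|_4^2$. On the other hand,
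\[
\|\Gamma\|_{HS}^2=\sum_l|X_l|^2\sum_{i+j=l}\sqrt{a_ia_j}.
\]
By \eqref{eq:wallis}, each $\sqrt{a_ia_j}$ here is at least $(\pi(l+1)/2)^{-1/2}$. So the inner sum is at least $(2(l+1)/\pi)^{1/2}\ge\sqrt2/(\pi a_l)$, and the result follows.
\end{proof}

We convert this into a weighted estimate by the usual separation argument for factorization through a weighted $L^2$ space (see \cite{DJT}).

\begin{lem}\label{lem:weight}
Let $\Pi$ be the orthogonal projection of $H^2(\CC^m)$ onto a model space of dimension $N\ge1$. There is an $m\times m$ outer function $O\in H^4$, with $O^{-1}\in H^\infty$, such that $\|O\|_4^2\le\frac{13}2\sqrt N$ and
\[
\|\Pi O^{-1}u\|_\GH\le\|u\|_2\qquad(u\in H^2(\CC^m)).
\]
\end{lem}

\begin{proof}
We begin with Cotlar's argument for the Riesz projection. Let $Y$ be a rational matrix function with no poles on $\TT$, and put $Z=P_+Y-P_-Y$. The function
\[
4(P_-Y)^*P_+Y=(Y^*Y-Z^*Z)+(Y^*Z-Z^*Y)
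\]
is analytic and vanishes at $0$, so the trace of its square has integral zero. The first bracket is Hermitian and the second is skew-Hermitian. Taking real parts shows that they have the same $L^2$ norm. Thus
\[
\|Z\|_4^2-\|Y\|_4^2\le2\|Y\|_4\|Z\|_4 .
\]
This gives $\|Z\|_4\le(1+\sqrt2)\|Y\|_4$, and so $\|P_-Y\|_4\le(1+2^{-1/2})\|Y\|_4$.

By the Beurling--Lax theorem, $\Pi x=\Xi P_-(\Xi^*x)$ for a square rational inner function $\Xi$. Let $X$ be a matrix polynomial with $m$ rows and any number of columns, and apply $\Pi$ to each column. Lemma~\ref{lem:bern} gives
\beq\label{eq:PiX}
\|\Pi X\|_\GH^2\le c\sqrt N\,\|XX^*\|_2,\qquad
c=\frac{\pi}{\sqrt2}\big(1+2^{-1/2}\big)^2<6.48 .
\eeq

The positive semidefinite $m\times m$ functions $\rho$ with $\|\rho\|_2\le c\sqrt N$ form a weakly compact convex set. On this set consider the continuous affine functions
\[
\rho\mapsto\int\tr(\rho XX^*)-\|\Pi X\|_\GH^2 .
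\]
They form a convex cone, since matrices $X$ may be scaled and placed side by side. By \eqref{eq:PiX}, each is non-negative at a suitable multiple of $XX^*$. The minimax theorem therefore gives a single $\rho$ at which all are non-negative.

Add $\varepsilon I$ to $\rho$, with $\varepsilon>0$ so small that still $\|\rho\|_2\le\frac{13}2\sqrt N$. By the Wiener--Masani theorem \cite{WM}, $\rho=O^*O$ with $O$ outer. Then $\|O\|_4^2=\|\rho\|_2$, and $O^{-1}\in H^\infty$ because $\rho\ge\varepsilon I$. For vector polynomials $x$ we have $\|\Pi x\|_\GH\le\|Ox\|_2$. The functions $Ox$ are dense in $H^2$, and $\Pi O^{-1}$ is a bounded map into a finite-dimensional space, so the inequality extends as stated.
\end{proof}

\subsection{Lowering the degree}

We use the AAK theorem for block Hankel operators, combined with the Nehari--Page theorem, in the following form \cite[Chaps.~2 and~4]{Peller}. \emph{Let $\Psi\in L^\infty$ be matrix-valued, and suppose that $H_\Psi$ has norm at most $\sigma$ on a closed subspace of codimension at most $n$. Then $\Psi=\Psi^{(1)}+\Psi^{(2)}$, where $\rank H_{\Psi^{(1)}}\le n$ and $\|\Psi^{(2)}\|_\infty\le\sigma$.}

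\begin{prop}\label{prop:reduce}
Let $g\in H^2$, let $\deg r=N$, and suppose that $r$ is a best approximant to $g$ among functions of degree at most $N$. Then for every $n\ge0$ there is an $r'$ with $\deg r'\le n$ and
\[
\|r-r'\|_2\le\tfrac{13}2\sqrt N\,\sigma_{n+1}(g).
\]
\end{prop}

\begin{proof}
We may suppose that $N\ge1$. Put $e=g-r$ and $\sigma=\sigma_{n+1}(g)$, and take a minimal realization $r=C(I-zA)^{-1}B$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the model spaces
\[
\ran H_r^*=\{B^*(I-zA^*)^{-1}\eta:\eta\in\CC^N\},\qquad
\ran H_r=\{C(I-zA)^{-1}\xi:\xi\in\CC^N\}.
\]
We need the first-order conditions for optimality, which go back to Wilson \cite{Wilson}. For $x$ and $y$ in these two spaces, $y\tilde x=C(I-zA)^{-1}Y(I-zA)^{-1}B$ with $Y=\xi\eta^*$. This is the derivative at $t=0$ of
\[
(C+tCY)\big(I-z(A+tAY)\big)^{-1}B,
\]
which has degree at most $N$ for small complex $t$. Optimality and \eqref{eq:form} give $\langle H_ex,y\rangle=\langle e,y\tilde x\rangle=0$. Consequently, for all vector functions $x,y\in H^2$,
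\beq\label{eq:compress}
\langle H_rx,y\rangle=\langle H_r\Pi x,\Pi'y\rangle
=\langle\Theta_gD^{-1}\Pi x,\,D^{-1}\Pi'y\rangle .
\eeq

Let $O$ and $O'$ be the outer functions given by Lemma~\ref{lem:weight} for $\Pi$ and $\Pi'$, and define
\[
\Psi=(O'^*)^{-1}\,r\,\check O^{-1}\in L^\infty .
\]
By \eqref{eq:form}, $\langle H_\Psi u,v\rangle=\langle H_rO^{-1}u,O'^{-1}v\rangle$. Suppose that $D^{-1}\Pi O^{-1}u$ is orthogonal to the first $n$ right singular vectors of $\Theta_g$; this defines a closed subspace of codimension at most $n$. Then \eqref{eq:compress} gives
\[
|\langle H_\Psi u,v\rangle|\le\sigma\,\|\Pi O^{-1}u\|_\GH\,\|\Pi'O'^{-1}v\|_\GH\le\sigma\|u\|_2\|v\|_2
\]
for every $v$. So $\Psi=\Psi^{(1)}+\Psi^{(2)}$ as above.

Put $r'=P_+(O'^*\Psi^{(1)}\check O)$, which lies in $H^2$ because $O,O'\in H^4$. For polynomials $x,y$ we have $\langle H_{r'}x,y\rangle=\langle H_{\Psi^{(1)}}Ox,O'y\rangle$, so that $\deg r'\le n$. Finally, H\"older's inequality yields
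\[
\|r-r'\|_2\le\|O'^*\Psi^{(2)}\check O\|_2\le\sigma\|O'\|_4\|O\|_4\le\tfrac{13}2\sqrt N\,\sigma .\qedhere
\]
\end{proof}

\section{The leading singular values of the error}

The aim of this section is the following estimate. It says that the first $k$ singular values are controlled, in mean square, by the next one and by a pointwise growth condition.

\begin{thm}\label{thm:lead}
Let $e\in H^2$ be matrix-valued, and suppose that
\beq\label{eq:growth}
\|e(z)\|\le\beta\,(1-|z|^2)^{-1/2}\qquad(z\in\DD).
\eeq
Then for every $k\ge1$, with $s=\sigma_{k+1}(e)$,
\[
\sum_{j\le k}\sigma_j(e)^2\le k\big(4s^2+(s+9\beta)^2\big).
\]
\end{thm}

We first show that the leading part of $\Theta_e$ is almost carried by spaces of the form $DK$, with $K$ a model space. We then estimate $\Theta_e$ on such spaces by means of \eqref{eq:growth}.

\subsection{Singular vectors and model spaces}

For a $p\times k$ function $X\in H^2$, let $[X]:\CC^k\to H^2(\CC^p)$ be the operator $\xi\mapsto X\xi$. Its matrix is the block column $(X_j)$, and $\|[X]\|_{HS}=\|X\|_2$.

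The next lemma uses the characteristic functions of Sz.-Nagy and Foias \cite{SzNF}. Topological arguments of other kinds appear in AAK theory in \cite{TV,BS}.

\begin{lem}\label{lem:brouwer}
Let $V$ be a $p\times k$ matrix polynomial with $[V]^*[V]=I$. There is a $k\times k$ rational inner function $\theta$, with $\dim\big(H^2(\CC^k)\ominus\theta H^2(\CC^k)\big)\le k$, such that $Z=D^{-1}\big((DV)\theta\big)$ satisfies
\[
[V]^*[Z]=0\qquad\hbox{and}\qquad\|Z\|_2^2\le2k .
\]
\end{lem}

\begin{proof}
For a $k\times k$ matrix $A$ with $\|A\|\le1$, put $\Delta=(I-A^*A)^{1/2}$ and $\Delta_*=(I-AA^*)^{1/2}$, and define
\[
\mathcal U=\begin{pmatrix}A^*&\Delta\\ \Delta_*&-A\end{pmatrix},\qquad
\theta_A(z)=-A+z\Delta_*(I-zA^*)^{-1}\Delta .
\]
The matrix $\mathcal U$ is unitary. If $\|A\|<1$, then $\theta_A$ is rational and inner, and $\theta_AH^2(\CC^k)$ has codimension $k$.

Let $Z_A$ be the power series $D^{-1}((DV)\theta_A)$, and put $\Lambda(A)=\sum_jV_j^*(Z_A)_j$. This sum is finite, and the Taylor coefficients of $\theta_A$ are continuous in $A$. So $\Lambda$ is continuous on the closed unit ball of $k\times k$ matrices. If $\|A\|=1$, choose $\xi$ with $|A\xi|=|\xi|=1$. Then $\Delta\xi=0$, so that $\theta_A\xi$ is the constant $-A\xi$, and
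\beq\label{eq:boundary}
\Lambda(A)\xi=-A\xi\ne0 .
\eeq
If $\Lambda$ had no zero, Brouwer's theorem would give a fixed point of the map $A\mapsto\Lambda(A)/\|\Lambda(A)\|$. At that point $\|A\|=1$ and $\Lambda(A)$ is a positive multiple of $A$, contrary to \eqref{eq:boundary}. Thus $\Lambda(A)=0$ for some $A$, and $\|A\|<1$ by \eqref{eq:boundary} again. Take $\theta=\theta_A$.

To estimate $Z$, put
\[
X=DV,\qquad Y=X\theta,\qquad F=\Delta_*(I-zA^*)^{-1},\qquad W=XF .
\]
All these have geometrically decaying coefficients, and
\[
\|F\|_2^2=\tr\sum_{l\ge0}A^l(I-AA^*)A^{*l}=k .
\]
With $W_{-1}=0$, the coefficients obey $(W_j\ \ Y_j)=(W_{j-1}\ \ X_j)\,\mathcal U$. Therefore
\[
|Y_j|^2-|X_j|^2=|W_{j-1}|^2-|W_j|^2 .
\]
Divide by $a_j$, sum by parts, and use \eqref{eq:a}, to obtain
\[
\|Y\|_\GH^2-\|X\|_\GH^2=\sum_j\frac{|W_j|^2}{a_0+\cdots+a_j}.
\]
Now $W_j=\sum_{i\le j}\sqrt{a_i}\,V_iF_{j-i}$. By the Cauchy--Schwarz inequality and $\sum V_i^*V_i=I$, the right-hand side is at most
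\[
\sum_{i,l}|V_iF_l|^2=\sum_l|F_l|^2=k .
\]
Since $\|X\|_\GH^2=k$ and $\|Y\|_\GH=\|Z\|_2$, the proof is complete.
\end{proof}

\begin{prop}\label{prop:model}
Let $e$ be a $p\times m$ matrix polynomial, let $V$ be as in Lemma~\ref{lem:brouwer}, and suppose that $\|(I-[V][V]^*)\Theta_e\|\le s$. Then there is a model space $K\subset H^2(\CC^m)$, of dimension at most $k$, such that the orthogonal projection $Q$ onto $DK$ satisfies
\[
\big\|[V]^*\Theta_e(I-Q)\big\|_{HS}^2\le2ks^2 .
\]
\end{prop}

\begin{proof}
For any $p\times k$ function $Y$ with $\|Y\|_\GH<\infty$, the operator $[D^{-1}Y]^*\Theta_e$ is the block row with entries
\[
\sqrt{a_l}\,\sum_jY_j^*e_{j+l}=\sqrt{a_l}\,(Y^*e)_l\qquad(l\ge0).
\]
Take $\theta$ and $Z$ from Lemma~\ref{lem:brouwer}, and put
\[
\phi=P_+\big((DV)^*e\big),\qquad\psi=P_+(\theta^*\phi)=P_+\big(((DV)\theta)^*e\big).
\]
Then $[V]^*\Theta_e$ and $[Z]^*\Theta_e$ are the block rows $(\sqrt{a_l}\,\phi_l)$ and $(\sqrt{a_l}\,\psi_l)$. Since $[Z]^*[V]=0$,
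\[
\|D\psi\|_2^2=\big\|[Z]^*(I-[V][V]^*)\Theta_e\big\|_{HS}^2\le2ks^2 .
\]
Multiplication by $\theta$ is a causal isometry, so $\sum_{l\le j}|(\theta\psi)_l|^2\le\sum_{l\le j}|\psi_l|^2$ for every $j$. As $(a_l)$ decreases, summation by parts gives $\|D(\theta\psi)\|_2\le\|D\psi\|_2$.

The columns of $\chi=\phi-\theta\psi$ lie in $H^2(\CC^k)\ominus\theta H^2(\CC^k)$, so $\deg\chi\le k$. Let $K=\ran H_\chi^*$. This model space contains the columns of $\tilde\chi$, so the block row $(\sqrt{a_l}\,\chi_l)=[D\tilde\chi]^*$ vanishes on $(DK)^\perp$. Hence
\[
\big\|[V]^*\Theta_e(I-Q)\big\|_{HS}\le\|D(\phi-\chi)\|_2=\|D(\theta\psi)\|_2\le\sqrt{2k}\,s.\qedhere
\]
\end{proof}

\subsection{The growth condition}

Let $dA$ denote normalized area measure on $\DD$, and put $(\GR Y)(z)=2zY'(z)+Y(z)$, so that $(\GR Y)_l=(2l+1)Y_l$.

\begin{lem}\label{lem:area}
If $\phi\in H^2$ is a matrix function with $\deg\phi\le k$, then
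\[
\int_\DD\big\|(\GR D^2\phi)(z)\big\|_{S_1}(1-|z|^2)^{-3/4}\,dA(z)\le9\sqrt k\,\|D\phi\|_2 .
\]
\end{lem}

\begin{proof}
Let $b_j=(\frac14)_j/j!$ and $d_j=(\frac34)_j/j!$. Comparing coefficients in powers of $1-z$, we have
\[
\sum_{i+j=l}b_ib_j=a_l,\qquad\sum_{i+j=l}d_id_j=(2l+1)a_l .
\]
The weighted Hankel matrix $(\sqrt{b_ib_j}\,\phi_{i+j})$ has rank at most $k$ and Hilbert--Schmidt norm $\|D\phi\|_2$. It therefore equals $\sum_{q\le k}\gamma_q\,\xi_q\eta_q^T$, where the $\xi_q,\eta_q$ are unit vectors, $\gamma_q\ge0$, and $\sum\gamma_q\le\sqrt k\,\|D\phi\|_2$.

For a square-summable sequence $\xi=(\xi(j))$ of vectors, put $(J\xi)(z)=\sum_jd_jb_j^{-1/2}\xi(j)z^j$. Then
\[
(\GR D^2\phi)(z)=\sum_{i,j}d_id_j\phi_{i+j}z^{i+j}=\sum_q\gamma_q\,(J\xi_q)(z)\,(J\eta_q)(z)^T .
\]
Integration in polar coordinates gives
\[
\int_\DD|J\xi|^2(1-|z|^2)^{-3/4}\,dA=\sum_jw_j|\xi(j)|^2,
\]
where
\[
w_j=\frac{d_j^2}{b_j}\int_0^1t^j(1-t)^{-3/4}\,dt=\frac{4\,(\frac34)_j^2}{(\frac14)_j(\frac54)_j}.
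\]
The sequence $(w_j)$ increases to $\Gamma(\frac14)^2/\Gamma(\frac34)^2=8.75\ldots<9$. The trace norm of $(J\xi_q)(J\eta_q)^T$ is $|J\xi_q|\,|J\eta_q|$, so the result follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{prop}\label{prop:corner}
Let $e$ be a $p\times m$ matrix polynomial satisfying \eqref{eq:growth}. Let $K\subset H^2(\CC^m)$ and $K'\subset H^2(\CC^p)$ be model spaces of dimension at most $k$, and let $Q,Q'$ be the orthogonal projections onto $DK$ and $DK'$. Then
\[
\|Q'\Theta_eQ\|_{HS}\le9\beta\sqrt k .
\]
\end{prop}

\begin{proof}
Suppose that $Q'\Theta_eQ\ne0$, and take a singular value decomposition $Q'\Theta_eQ=[V]\Sigma[U]^*$. Here $\Sigma$ is a positive diagonal matrix, and $U,V$ have orthonormal columns lying in $DK$ and $DK'$. Put $X=DU$, $Y=DV$ and $F=Y\Sigma\tilde X$. By \eqref{eq:form},
\beq\label{eq:pair}
|\Sigma|^2=\tr\big(\Sigma[V]^*\Theta_e[U]\big)=\langle e,F\rangle
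=\int_\DD\tr\big(((zF)')^*e\big)\,dA,
\eeq
the last step because $\int_\DD|z|^{2l}\,dA=1/(l+1)$. Moreover,
\[
2(zF)'=\GR(Y\Sigma)\,\tilde X+Y\,\GR(\Sigma\tilde X).
\]
For a unit vector $\xi$,
\[
|Y(z)\xi|\le\sum_j\sqrt{a_j}\,|z|^j|V_j\xi|\le\Big(\sum_ja_j|z|^{2j}\Big)^{1/2}=(1-|z|^2)^{-1/4}.
\]
Thus $\|Y(z)\|\le(1-|z|^2)^{-1/4}$, and the same bound holds for $\tilde X$. Inserting these bounds and \eqref{eq:growth} in \eqref{eq:pair}, and changing $z$ to $\bar z$ in the second term, we find that
\[
|\Sigma|^2\le\frac\beta2\int_\DD\big(\|\GR(Y\Sigma)\|_{S_1}+\|\GR(X\Sigma)\|_{S_1}\big)(1-|z|^2)^{-3/4}\,dA .
\]
Now $Y\Sigma=D^2\phi$, where the columns of $\phi$ lie in $K'$. So $\deg\phi\le k$ and $\|D\phi\|_2=\|V\Sigma\|_2=|\Sigma|$. The same applies to $X\Sigma$. Lemma~\ref{lem:area} now gives $|\Sigma|^2\le9\beta\sqrt k\,|\Sigma|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lead}]
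The Fej\'er means of $e$ satisfy \eqref{eq:growth} and converge to $e$ in $H^2$. Since $\sigma_j(e)$ is continuous in $e$, we may suppose that $e$ is a polynomial.

Then $\Theta=\Theta_e$ is finitely supported, and we may choose polynomials $U,V$ whose columns are its first $k$ right and left singular vectors. The truncation
\[
\Theta^{(k)}=[V][V]^*\Theta=\Theta[U][U]^*
\]
satisfies $\|\Theta-\Theta^{(k)}\|=s$. Apply Proposition~\ref{prop:model} to $e$ and $V$, and also to $\tilde e$ and $U$, noting that $\Theta_{\tilde e}=\Theta^*$. We obtain projections $Q,Q'$ as in Proposition~\ref{prop:corner} such that
\[
\|\Theta^{(k)}(I-Q)\|_{HS}^2\le2ks^2,\qquad\|(I-Q')\Theta^{(k)}\|_{HS}^2\le2ks^2 .
\]
Since $Q$ has rank at most $k$,
\[
\|Q'\Theta^{(k)}Q\|_{HS}\le\sqrt k\,s+\|Q'\Theta Q\|_{HS}\le\sqrt k\,(s+9\beta).
\]
The theorem follows from the orthogonal decomposition
\[
\Theta^{(k)}=\Theta^{(k)}(I-Q)+(I-Q')\Theta^{(k)}Q+Q'\Theta^{(k)}Q.\qedhere
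\]
\end{proof}

\section{Error bounds}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was noted in the introduction. Put $\sigma=\sigma_{n+1}(g)$. The upper bound is immediate if $n=0$ or $\sigma=0$, so suppose that $n\ge1$ and $\sigma>0$.

Let $\beta=13\sigma$, and choose $r$ to minimize
\[
\|g-r\|_2^2+\beta^2\deg r .
\]
A minimizer exists, since only finitely many degrees can compete with $r=0$. Write $N=\deg r$ and $e=g-r$.

Suppose that $f\in H^2$ is such that $\deg(r+tf)\le N+d$ for all $t\in\CC$. Then $\|e-tf\|_2^2\ge\|e\|_2^2-\beta^2d$ for all $t$, and minimizing over $t$ gives
\beq\label{eq:test}
|\langle e,f\rangle|\le\beta\sqrt d\,\|f\|_2 .
\eeq
We apply this twice.

First, $r$ is a best approximant of degree at most $N$. By Proposition~\ref{prop:reduce} there is an $r'$ of degree at most $n$ such that $f=r-r'$ satisfies $\|f\|_2\le\beta\sqrt N/2$. Since $r+tf=(1+t)r-tr'$, we may take $d=n$ in \eqref{eq:test}. Thus
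\beq\label{eq:cost}
E_n^2\le\|g-r'\|_2^2=\|e+f\|_2^2\le\|e\|_2^2+\beta^2\big(\sqrt{nN}+N/4\big).
\eeq
The choice of $r$ also gives $\|e\|_2^2+\beta^2N\le\|g-r'\|_2^2+\beta^2n$. Combining the two inequalities, we have
\[
N\le n+\sqrt{nN}+N/4=\big(\sqrt n+\sqrt N/2\big)^2,
\]
and so $N\le4n$. Returning to \eqref{eq:cost},
\beq\label{eq:half1}
E_n^2\le\|e\|_2^2+3n\beta^2=\|e\|_2^2+507\,n\sigma^2 .
\eeq

Second, take $f(z)=\xi\eta^*/(1-\bar wz)$, where $w\in\DD$ and $\xi,\eta$ are unit vectors. This function has degree $1$ and norm $(1-|w|^2)^{-1/2}$, and $\langle e,f\rangle=\xi^*e(w)\eta$. So \eqref{eq:test} shows that $e$ satisfies the growth condition \eqref{eq:growth}.

The operators $\Theta_e$ and $\Theta_g$ differ by an operator of rank at most $4n$. Hence
\[
\sigma_{5n+j}(e)\le\sigma_{n+j}(g)\qquad(j\ge1),
\]
and in particular $\sigma_{5n+1}(e)\le\sigma$. Theorem~\ref{thm:lead}, with $k=5n$, now gives
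\beq\label{eq:half2}
\|e\|_2^2=\sum_{j\le5n}\sigma_j(e)^2+\sum_{j>5n}\sigma_j(e)^2
\le5n\,(4+118^2)\,\sigma^2+T_n^2 .
\eeq
By \eqref{eq:half1} and \eqref{eq:half2}, $E_n^2\le T_n^2+70147\,n\sigma^2$, which proves \eqref{eq:main}.

It remains to treat real models. If $h$ is real, then $g$ has real coefficients, and we minimize only over those $r$ with real coefficients. Then \eqref{eq:test} holds for real $f$, with $t$ real. Two steps need comment.

In Proposition~\ref{prop:reduce} we take a real realization. The first-order condition holds for real $Y$, and hence for all $Y$ by linearity, so \eqref{eq:compress} is unchanged. The two model spaces are invariant under conjugation of coefficients. In Lemma~\ref{lem:weight} we may therefore replace $\rho(\zeta)$ by its average with $\overline{\rho(\bar\zeta)}$. The outer factor normalized by $O(0)>0$ is unique, so it then has real coefficients. Thus $H_\Psi$ is real and of finite rank, and Glover's state-space construction \cite{G84} provides a real optimal Hankel approximant $H_{\Psi^{(1)}}$. Since $r'$ depends on $\Psi^{(1)}$ only through $P_+\Psi^{(1)}$, it is real.

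In the second use of \eqref{eq:test}, write $f=f^{(1)}+if^{(2)}$, where $f^{(1)},f^{(2)}$ have real coefficients and degree at most $2$. This gives \eqref{eq:growth} with $\sqrt2\beta$ in place of $\beta$. The number $118$ in \eqref{eq:half2} is replaced by $167$, and the final constant is less than $2\cdot10^5$.
\end{proof}

\begin{cor}\label{cor:main}
Let $h\in L^2(0,\infty;\CC^{p\times m})$.\\
(i) For $0\le k\le n$ we have
\[
E_n^2\le\frac{\kappa n+1}{n-k+1}\,T_k^2 .
\]
In particular, $T_n\le E_n\le\sqrt{\kappa n+1}\,T_n$ and $E_{2n}\le\sqrt{2\kappa}\,T_n$.\\
(ii) Suppose that $T_n>0$ for all $n$. If $T_n/T_{2n}$ is bounded, then so is $E_n/T_n$. If $T_n/T_{2n}\to1$, then $E_n/T_n\to1$.
\end{cor}

\begin{proof}
(i) The upper bound in \eqref{eq:main} equals $(\kappa n+1)\sigma_{n+1}^2+T_{n+1}^2$, and $(n-k+1)\sigma_{n+1}^2\le T_k^2-T_{n+1}^2$.

(ii) Let $n\ge2$ and $k=\lfloor n/2\rfloor$. Then $n\sigma_{n+1}^2\le2(T_k^2-T_n^2)$ and $n\le4k$. Hence
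\[
1\le E_n^2/T_n^2\le1+2\kappa\,\big(T_k^2/T_{4k}^2-1\big),
\]
and both assertions follow.
\end{proof}

\subsection{Sharpness}

The lower bound in \eqref{eq:main} is attained whenever $h(t)=e^{-t/2}g_0$ for a constant matrix $g_0$. The $\sigma_j$ are then the singular values of $g_0$, so they may be prescribed at will. For the upper bound we have the following.

\begin{prop}\label{prop:sharp}
Let $n\ge1$.\\
(i) For every $\kappa'<4$ there is a finite-dimensional scalar system such that $E_n^2>T_n^2+\kappa'n\sigma_{n+1}^2$.\\
(ii) Let $s_1\ge\cdots\ge s_d>0$. There is a family of finite-dimensional systems, with $d$ inputs and $d$ outputs, along which $(\sigma_{n+1},\sigma_{n+2},\ldots)$ tends to $(s_1,\ldots,s_d,0,\ldots)$ in $\ell^2$ and
\[
E_n^2-T_n^2\to(a_n^{-2}-1)s_1^2\ge3ns_1^2 .
\]
In particular, for $d=1$ we have $E_n/T_n\to1/a_n\ge\sqrt{3n+1}$.
\end{prop}

\begin{proof}
Let $M\ge2n$ and $c>0$, and put
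\[
b=\diag(z^{n-1},0,\ldots,0),\qquad f=\diag(cz^M,s_2,\ldots,s_d),\qquad g=tb+f .
\]
We let $t\to\infty$. The matrix $H_b$ is supported on $n$ rows and $n$ columns, where it is a permutation matrix. Call this the pivot block.

We claim that $E_n\to\|f\|_2$. Certainly $E_n\le\|f\|_2$, as $\deg b=n$. If $tb+q$ is a best approximant of degree at most $n$, then $q$ stays bounded in $H^2$. Each non-zero scalar coefficient of $f$ occurs at a position of $H_f$ outside the pivot rows and columns. Let $q_*$ be the entry of $H_q$ at that position, and border the pivot block of $H_{tb+q}$ by the corresponding row and column. The resulting minor of order $n+1$ vanishes, and it equals $\pm t^nq_*+O(t^{n-1})$. Hence $q_*\to0$, which proves the claim.

The matrices $\Theta_g=t\Theta_b+\Theta_f$ are supported in a fixed finite block. Block elimination by the pivot block uses triangular factors that tend to the identity. So $n$ singular values tend to infinity, and the others tend to those of $\Theta_f$ with the pivot rows and columns deleted. The non-zero limits are
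\[
c\sqrt{a_ia_{M-i}}\quad(n\le i\le M-n),\qquad s_2,\ldots,s_d .
\]
By \eqref{eq:a},
\[
E_n^2-T_n^2\to2c^2\sum_{i<n}a_ia_{M-i}.
\]

For (i), take $d=1$ and $c=1$. By log-convexity, $\sigma_{n+1}^2\to a_na_{M-n}$. As $M\to\infty$,
\[
\frac{2\sum_{i<n}a_ia_{M-i}}{a_na_{M-n}}\to\frac2{a_n}\sum_{i<n}a_i=4n .
\]
For (ii), take $M=2n$ and $c=s_1/a_n$, and use \eqref{eq:a} and \eqref{eq:wallis}.
\end{proof}

\begin{rem}\label{rem:aak}
The same example shows that the AAK theorem has no counterpart for $\Theta$ in the operator norm. Take $g=tz^{n-1}+z^{2n}$. If $\deg r\le n$ and $\|\Theta_{g-r}\|$ stays bounded as $t\to\infty$, the argument with minors gives $r_{2n}\to0$. The $(0,2n)$ entry then shows that $\liminf\|\Theta_{g-r}\|\ge\sqrt{a_{2n}}$, whereas $\sigma_{n+1}\to a_n$. The ratio of these two numbers is of order $n^{1/4}$.
\end{rem}

\begin{rem}
We do not know the best constant in \eqref{eq:main}. The value $4$ in Proposition~\ref{prop:sharp} agrees with the sum of the two one-sided errors supplied by Proposition~\ref{prop:model}, and it is natural to ask whether $\kappa=4$ is admissible.
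\end{rem}

\end{document}
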